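\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\XC}{\mathcal{X}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\tC}{\mathtt{C}}
\newcommand{\tG}{\mathtt{G}}
\newcommand{\tT}{\mathtt{T}}
\newcommand{\tS}{\mathtt{S}}
\newcommand{\Cm}{C_{\min}}
\newcommand{\Cs}{C^*_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Metagenomic Binning Without a Model: \\ Clustering Stationary Ergodic Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metagenomic binning sorts assembled DNA fragments (contigs) by species. Its information-theoretic limit is known when the genomes are Markov chains of a given order. We remove the Markov assumption. We consider $N$ independent contigs of length $\bar L\log N$ from a fixed, known number of unknown stationary ergodic genomes. With no mixing condition, one rule bins all contigs correctly with high probability whenever $\bar L>1/C^*$, where $C^*$ is a Chernoff information defined by the large deviations of word frequencies. The rule tolerates any prescribed vanishing rate of substitutions and rearrangements. If the word frequencies obey a large deviation principle, $1/C^*$ is the exact threshold for binning with this tolerance, even for an oracle that knows the genome laws. For error-free contigs, we determine the worst-case factor by which $\bar L$ must exceed the oracle's threshold when the laws are unknown. It is one for hidden Markov genomes, exactly two for $\psi$-mixing genomes, and infinite for general ergodic genomes.
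\end{abstract}

\section{Introduction}

A metagenomic experiment sequences all the DNA in a microbial sample at once. Assembling the reads rarely gives whole genomes. It gives many fragments, called \emph{contigs}, which must then be sorted by species. This step is known as binning. It is possible because the frequencies of short words vary little along a bacterial genome and differ between species, and standard tools exploit this by comparing frequencies of four-letter words \cite{MetaBAT}.

Greenberg and Shomorony \cite{GS} found the fundamental limit of binning when each of $M$ genomes is a third-order Markov chain. For $N$ contigs of length $\bar L\log N$, the threshold for perfect binning is $\bar L=1/\Cm$, where $\Cm$ is the smallest Chernoff information between two species. An oracle that knows the chains has the same threshold, so nothing is lost by having to learn them.

Those authors note that their model is too simple. Genomes have codon structure, repeats, acquired islands and long-range correlations \cite{Peng}. The observation on which binning rests says only that long stretches of one genome have nearly the same word frequencies. For a stationary process, that property is ergodicity. We therefore ask what the limit of binning is under ergodicity alone, and whether learning the species is still free.

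Earlier work leaves both questions open. Guarantees for clustering are available for Markov mixtures \cite{Kausik,Lee,Khalifa} and for i.i.d.\ sequences \cite{Singh}. Optimal error exponents with unknown sources have been studied for Markov and other parametric families \cite{Gutman,FM}. For general ergodic processes, Ryabko \cite{Ryabko} showed that a \emph{fixed} number of sequences can be clustered consistently when the number of clusters is known (see also \cite{Khaleghi}), and left tight error bounds open even under mixing. In binning, $N$ is exponential in the contig length, so each contig must be classified with exponentially small error. This looks incompatible with the fact that ergodic processes cannot be estimated at any guaranteed rate \cite{Shields}.

We show that no estimation rate is needed. Throughout, the contigs are independent and $M$ is fixed and known. We define a \emph{compositional} Chernoff information $\Cs$ for arbitrary ergodic species, and give one rule that achieves perfect binning whenever
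$$\bar L>1/\Cs .$$
It does so even when the contigs contain substitutions and rearrangements at a prescribed vanishing rate. If word frequencies satisfy a large deviation principle, not even the oracle has this tolerance below $1/\Cs$. For the Markov chains of \cite{GS}, $\Cs=\Cm$.

For error-free contigs we then compare with the oracle, in the competitive spirit of \cite{FM}. Learning remains free for hidden Markov genomes and several other natural classes. It is not free in general. For $\psi$-mixing genomes, $\bar L>2/\Cm$ suffices, and no rule achieves a constant smaller than $2$ over the whole class. For general ergodic genomes, every rule fails, at any contig length, on some community that the oracle bins for all $\bar L>0$.

The main new ingredient is that error bounds for a classifier, taken at all lengths together, are \emph{equivalent} to a list of inequalities on the word frequencies of the unlabeled mixture. The inequalities say that the classifier uses every label and agrees with itself on overlapping windows. A false error bound is thus refuted at some fixed word length, and we can search through classifiers until one survives. This kind of search is Gold's identification by enumeration \cite{Gold}, used in statistics by Dembo and Peres \cite{DP}, among others. Agreement as a substitute for labels appears in co-training \cite{BM}, and recent binners are trained to agree on fragments of the same contig \cite{SemiBin,COMEBin}.

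Section~\ref{sec:problem} gives the model and the main results. Section~\ref{sec:ach} presents the binning rule, Section~\ref{sec:conv} proves the lower bounds, and Section~\ref{sec:disc} discusses limitations. The lemmas are proved in the Appendix.

\section{Problem Statement}\label{sec:problem}

Let $\XC=\{\tA,\tC,\tG,\tT\}$. Logarithms are in base $2$. Let $\PC$ be the set of stationary laws of a sequence $X_1,X_2,\dots$ over $\XC$. For $\mu\in\PC$, we write $\mu^{(j)}$ for the law of $X_1^j$, and $\mu(x)$ and $\mu(D)$ for the probabilities it gives to $x\in\XC^j$ and $D\subseteq\XC^j$. The set $\PC$ is compact in the metric
$$d(\mu,\mu')=\sum_{j\ge1}2^{-j}\|\mu^{(j)}-\mu'^{(j)}\|_1 .$$
The \emph{composition} $\hat p_x\in\PC$ of a word $x$ is the law of the periodic sequence $xxx\cdots$ started at a uniformly random phase. Thus $\hat p_x(w)$ is the cyclic frequency of $w$ in $x$.

\subsection{Binning Ergodic Genomes}

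A \emph{species} is an ergodic law $p\in\PC$. A \emph{community} consists of $M\ge2$ distinct species $p_1,\dots,p_M$ and abundances $\pi_k>0$ that sum to one. It does not change with $N$, and only $M$ is known. Each of the contigs $x_1,\dots,x_N$ is generated independently, by drawing a label $k$ with probability $\pi_k$ and then a word from $p_k^{(L)}$. Unless stated otherwise,
$$L=\lceil\bar L\log N\rceil,\qquad R=1/\bar L,$$
so that $2^{R(L-1)}<N\le2^{RL}$.

We also allow sequencing and assembly errors. Under \emph{adversarial errors at rate $\eta$}, an adversary who sees the whole labeled sample may, in each contig, change up to $\eta L$ letters, make up to $\eta L$ cuts, and rejoin the pieces in any order. Under \emph{random errors at rate $\eta$}, each letter is replaced by a uniform letter with probability $\eta$, each bond between adjacent letters is cut with probability $\eta$, and the pieces of each contig are rejoined in uniformly random order. All these choices are independent. The cutting is that of the torn-paper channel \cite{Torn}.

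\subsection{Perfect Binning}

\begin{definition}
A binning rule maps the $N$ observed contigs to a partition of $\{1,\dots,N\}$. It \textbf{resolves} a community if, with probability tending to one as $N\to\infty$, this is the partition given by the labels.
\end{definition}

The benchmark is an \emph{oracle} that knows the community. Define the Chernoff information
\begin{equation}\label{eq:C}
C(p,q)=\liminf_{n\to\infty}-\frac1n\log\sum_{x\in\XC^n}\min\{p(x),q(x)\}
\end{equation}
and $\Cm=\min_{k\ne\ell}C(p_k,p_\ell)$. With error-free contigs, the oracle succeeds if $\bar L>1/\Cm$, by maximum likelihood and a union bound. It fails if $\bar L<1/\Cm$, by Lemma~\ref{lem:overlap} below.

\subsection{Main Results}

\begin{definition}
The rate function of a species $p$ is
\begin{equation}\label{eq:I}
I_p(\mu)=\sup_{\epsilon>0}\,\liminf_{n\to\infty}-\frac1n\log p\{d(\hat p_{X_1^n},\mu)<\epsilon\}.
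\end{equation}
The species is \textbf{regular} if replacing $\liminf$ by $\limsup$ gives the same function on $\PC$. The \textbf{compositional Chernoff information} is
\begin{equation}\label{eq:Cstar}
C^*(p,q)=\min_{\mu\in\PC}\max\{I_p(\mu),I_q(\mu)\},
\end{equation}
and $\Cs=\min_{k\ne\ell}C^*(p_k,p_\ell)\in[0,\infty]$.
\end{definition}

The minimum in (\ref{eq:Cstar}) exists because $I_p$ is lower semicontinuous. A species is regular whenever its compositions satisfy a large deviation principle, which holds under weak conditions \cite{CJPS}.

One such condition is $\psi$-mixing. Let $p(x*^gy)$ be the probability of seeing $x$, then $g$ arbitrary letters, then $y$. The species is \emph{$\psi$-mixing} if
$$\psi(g)=\sup_{x,y:\,p(x)p(y)>0}\left|\frac{p(x*^gy)}{p(x)p(y)}-1\right|\to0\quad\text{as }g\to\infty .$$

\begin{theorem}\label{thm:main}
(a) For every sequence $\eta_N\to0$ there is a rule, depending only on $M$, $\bar L$ and $(\eta_N)$, that resolves every community with
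$$\bar L>1/\Cs$$
under adversarial or random errors at rate $\eta_N$.

(b) Suppose that the species are regular and $\bar L<1/\Cs$. Under random errors at any sufficiently small fixed rate $\eta>0$, and hence also at some rate $\eta_N\to0$, the error probability of every rule tends to one, even if the rule knows the community. For $\psi$-mixing species this holds with substitutions alone.
\end{theorem}

Part (a) assumes nothing about the species beyond ergodicity, and it includes the error-free case $\eta_N=0$. In that case the oracle may do better than $1/\Cs$, and the next theorem says how much of its advantage can be learned.

Call a species $p$ \emph{approximable} if for every $\zeta>0$ there is a finite-state hidden Markov law $q$, not necessarily stationary, such that
\begin{equation}\label{eq:approx}
2^{-\zeta n}q(x)\le p(x)\le2^{\zeta n}q(x)
\end{equation}
for all large $n$ and all $x\in\XC^n$. Markov and hidden Markov species of any finite size are approximable, including periodic ones. Lemma~\ref{lem:approx} gives further examples.

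\begin{theorem}\label{thm:price}
Let the contigs be error-free. One rule, depending only on $M$ and $\bar L$, resolves
\begin{enumerate}
\item[(a)] every community of approximable species with $\bar L>1/\Cm$, and
\item[(b)] every community of $\psi$-mixing species with $\bar L>2/\Cm$.
\end{enumerate}
Conversely, already for two species of equal abundance:
\begin{enumerate}
\item[(c)] For every $\gamma\in(1,2)$ there is an $\bar L$ such that every rule fails to resolve some $\psi$-mixing community with $\bar L\ge\gamma/\Cm$.
\item[(d)] For every sequence of contig lengths $L(N)$, however fast it grows, every rule fails to resolve some community with $\Cm=\infty$.
\end{enumerate}
\end{theorem}

\section{Achievability}\label{sec:ach}

A \emph{classifier} is a map $f$ from words of all lengths to $\{0,1,\dots,M\}$, where $0$ means that it abstains. Its error at length $n$ is
$$P_n(f)=\sum_{k=1}^M\pi_k\,p_k\{f(X_1^n)\ne k\}.$$
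Our rule first selects a classifier from a countable family and then applies it to each contig. The selection uses only the word frequencies of the pooled sample.

\subsection{Selecting a Classifier Without Labels}

Fix a countable family $\FC$ of classifiers and a positive sequence $e_n\to0$. A \emph{candidate} is a pair $(f,K)$ with $f\in\FC$ and $K$ a positive integer. It is \emph{correct} if $\min_k\pi_k\ge1/K$ and, for some fixed numbering of the species, $P_n(f)\le Ke_n$ for all $n\ge1$.

Let $\bar p=\sum_k\pi_kp_k$ be the law of an unlabeled sequence. For $n,n'\ge1$ and $1\le k\le M$, consider the inequalities
\begin{align}
\bar p\{f(X_1^n)=f(X_2^{n'+1})\ne0\}&\ge1-K(e_n+e_{n'}),\label{eq:agree}\\
\bar p\{f(X_1^n)=k\}&\ge1/K-Ke_n.\label{eq:use}
\end{align}
Each is a lower bound on $\bar p(D)$ for a set $D\subseteq\XC^j$. We call $j$ its \emph{span}; it is $\max\{n,n'+1\}$ in (\ref{eq:agree}) and $n$ in (\ref{eq:use}).

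\begin{lemma}\label{lem:key}
For any community, a candidate is correct if and only if it satisfies all of (\ref{eq:agree}) and (\ref{eq:use}).
\end{lemma}

The reason is that (\ref{eq:agree}) forces $f(X_1^n)$ to converge to a shift-invariant limit. By ergodicity the limit is a function of the species, and by (\ref{eq:use}) that function is a bijection.

The inequalities can be checked on data. Let $y_1,\dots,y_N$ be the contigs after errors, and set
$$\hat p=\frac1N\sum_{i=1}^N\hat p_{y_i},\qquad\tau_N=2\eta_N+\frac2L+N^{-1/3}.$$

\begin{lemma}\label{lem:pool}
Let $j\le L$ and $D\subseteq\XC^j$. Under adversarial errors at rate $\eta_N$, we have $|\hat p_{y_i}(D)-\hat p_{x_i}(D)|\le j\tau_N$ for every $i$, and
$$\Pr\big(|\hat p(D)-\bar p(D)|>j\tau_N\big)\le2\exp(-2N^{1/3}).$$
\end{lemma}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Contigs $y_1,\dots,y_N$; a fixed enumeration of all candidates}
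\KwResult{A classifier in $\FC$}
$\hat p\longleftarrow\frac1N\sum_i\hat p_{y_i}$\;
\For{each of the first $N$ candidates $(f,K)$, in order}{
\If{every inequality (\ref{eq:agree}), (\ref{eq:use}) of span $j\le\min\{L,N\}$ holds with $\hat p(D)+j\tau_N$ in place of $\bar p(D)$}{
\Return $f$\;}}
\Return an arbitrary classifier\;
\caption{Selecting a Classifier}
\label{alg:select}
\end{algorithm}

\begin{theorem}\label{thm:select}
Let $N,L\to\infty$ in any manner, with adversarial errors at rate $\eta_N\to0$. Suppose that some $f\in\FC$ has $P_n(f)=O(e_n)$. Then with probability tending to one, Algorithm~\ref{alg:select} returns a fixed classifier $f^\circ$ that satisfies $P_n(f^\circ)=O(e_n)$ after renumbering the species.
\end{theorem}

\begin{proof}
The candidate $(f,K)$ is correct for large $K$. Let $(f^\circ,K^\circ)$ be the first correct candidate in the enumeration. It is tested on at most $N^2+MN$ inequalities, all true by Lemma~\ref{lem:key}. By Lemma~\ref{lem:pool} and a union bound, it passes with probability $1-o(1)$.

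Each of the finitely many earlier candidates violates some inequality, again by Lemma~\ref{lem:key}. The span $j$ of that inequality and the size $\delta>0$ of the violation do not depend on $N$. Eventually $j\le\min\{L,N\}$ and $2j\tau_N<\delta$, so by Lemma~\ref{lem:pool} the candidate is rejected with probability $1-o(1)$.
\end{proof}

From now on we take $e_n=2^{-Rn}/n$. If some classifier in $\FC$ has error $O(2^{-En})$ with $E>R$, then Theorem~\ref{thm:select} applies, and
\begin{equation}\label{eq:union}
\Pr(f^\circ\text{ mislabels some }x_i)\le NP_L(f^\circ)=O(1/L).
\end{equation}
It remains to choose $\FC$.

\subsection{Binning Contigs by Composition}

A \emph{composition classifier} is specified by a word length $J$, a rational $r>0$, and finite nonempty sets $Q_1,\dots,Q_M$ of rational vectors indexed by $\XC^J$. We require different sets to be at $\ell_1$ distance more than $3r$. The classifier outputs $k$ if $\hat p_x^{(J)}$ is within distance $r$ of $Q_k$, and abstains if there is no such $k$. There are countably many composition classifiers.

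\begin{lemma}\label{lem:comp}
For any community and any $0<E<\Cs$, some composition classifier has $P_n(f)=O(2^{-En})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
First let the errors be adversarial. Run Algorithm~\ref{alg:select} on the composition classifiers. Using the parameters of the returned classifier, put $y_i$ in the bin $k$ whose set $Q_k$ is closest to $\hat p_{y_i}^{(J)}$.

Choose $E$ with $R<E<\Cs$. By Lemma~\ref{lem:comp} and (\ref{eq:union}), with probability $1-o(1)$ the algorithm returns $f^\circ$, and every $\hat p_{x_i}^{(J)}$ is within $r$ of the set belonging to its species. The parameters $J$ and $r$ of $f^\circ$ do not depend on $N$. By Lemma~\ref{lem:pool}, errors move each frequency vector by at most $2J\tau_N<r/2$ for large $N$. So $\hat p_{y_i}^{(J)}$ is within $3r/2$ of the right set and farther than $3r/2$ from the others.

For random errors, let $\eta'_N=(R+2)/\log(1/\eta_N)$, which tends to zero. The probability that a contig has more than $\eta_N'L$ substitutions is at most $2^L\eta_N^{\eta'_NL}=2^{-(R+1)L}$, and the same holds for cuts. With high probability this happens to no contig. The rule designed for adversarial rate $\max\{\eta_N,\eta_N'\}$ therefore handles both error models.
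\end{proof}

\subsection{Competing With the Oracle}

For Theorem~\ref{thm:price}, let $\FC$ consist of the composition classifiers and all classifiers $x\mapsto\arg\max_kq_k(x)$, where $q_1,\dots,q_M$ are finite-state hidden Markov laws with rational parameters and ties go to the smallest index. Run Algorithm~\ref{alg:select} with $\eta_N=0$ and bin with the classifier it returns. By (\ref{eq:union}), it suffices to find a member of $\FC$ with error exponent larger than $R$.

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
The nonzero parameters of a hidden Markov law can be made rational by multiplying them by factors arbitrarily close to one. So for any $\zeta>0$, each $p_k$ satisfies (\ref{eq:approx}) with some rational $q_k$. If the resulting classifier assigns $x\in\XC^n$ to $\ell\ne k$, then $q_\ell(x)\ge q_k(x)$, and for large $n$
$$p_k(x)\le2^{2\zeta n}\min\{p_k(x),p_\ell(x)\}.$$
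Summing over $x$, $k$ and $\ell$ gives an exponent of at least $\Cm-2\zeta$, which exceeds $R$ for small $\zeta$.
\end{proof}

\begin{lemma}\label{lem:approx}
A species is approximable if (i) its next-letter probabilities are positive and continuous functions of the infinite past, or (ii) it is the output of a memoryless channel with positive transition probabilities and a $\psi$-mixing input.
\end{lemma}

For part (b) we use the following known large deviation principle; see also \cite{Pfister}.

\begin{theorem}[special case of {\cite[Theorem~2.13]{CJPS}}]\label{thm:ldp}
A $\psi$-mixing species $p$ is regular, and for every $\mu\in\PC$,
$$I_p(\mu)=\lim_{m\to\infty}\frac1mD(\mu^{(m)}\|p^{(m)}).$$
\end{theorem}

The upper and lower decoupling hypotheses of \cite{CJPS} follow from $\psi(g)\le1/2$. The empirical measure used there is within $O(1/n)$ of $\hat p_{X_1^n}$ in the metric $d$, which does not affect (\ref{eq:I}).

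If $p$ is a positive third-order chain, this rate is at least the conditional relative entropy $D_c(\mu^{(4)}\|p)$ of \cite{GS}, with equality when $\mu$ is a third-order chain. Hence (\ref{eq:Cstar}) reduces to the Chernoff information of \cite{GS}, and Theorem~\ref{thm:main} gives their threshold.

\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
Let $p,q$ be two of the species and let $0<E<C(p,q)$. Put $V_m=\{x\in\XC^m:p(x)\le q(x)\}$. By (\ref{eq:C}), $p(V_m)+q(V_m^c)\le2^{-Em}$ for large $m$. For any $\mu\in\PC$, the data processing inequality gives
\begin{align*}
D(\mu^{(m)}\|p^{(m)})&\ge\mu(V_m)Em-1,\\
D(\mu^{(m)}\|q^{(m)})&\ge\mu(V_m^c)Em-1 .
\end{align*}
Adding these and applying Theorem~\ref{thm:ldp}, we get $I_p(\mu)+I_q(\mu)\ge E$. Hence $\Cs\ge\Cm/2>R$, and Lemma~\ref{lem:comp} supplies the classifier.
\end{proof}

\section{Converse}\label{sec:conv}

\subsection{Contigs With Errors}

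We prove Theorem~\ref{thm:main}(b). The first lemma is a standard overlap bound. The second says that long words with similar compositions are built from almost the same pieces. The link between word counts and rearrangements is familiar from string matching \cite{Ukkonen}.

\begin{lemma}\label{lem:overlap}
Suppose the labeled observations are i.i.d., and an observed contig with label $k$ has law $p'_k$. Let $\theta=\sum_y\min\{\pi_1p'_1(y),\pi_2p'_2(y)\}$. Then every rule is correct with probability at most $2(1-\theta)^N$.
\end{lemma}

\begin{lemma}\label{lem:parse}
Fix $\mu\in\PC$, $m\ge1$ and $\epsilon>0$. For $w\in\XC^m$, let $n_w=\lfloor\frac Lm(\mu(w)-2\epsilon)^+\rfloor$. For large $L$, every word in
$$U_L=\{x\in\XC^L:\|\hat p_x^{(m)}-\mu^{(m)}\|_1<\epsilon\}$$
contains a collection of pairwise disjoint substrings consisting of $n_w$ copies of each $w\in\XC^m$.
\end{lemma}

Number the species so that $\max\{I_{p_1}(\mu),I_{p_2}(\mu)\}=\Cs<R$ for some $\mu$. Fix any $\eta>0$ with
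\begin{equation}\label{eq:eta}
\Cs-2\log(1-\eta)<R.
\end{equation}
By Lemma~\ref{lem:overlap}, it is enough to show that $N\theta\to\infty$.

Take $\epsilon=4^{-m}/m$ in Lemma~\ref{lem:parse}. Regularity gives $p_k(U_L)\ge2^{-L(\Cs+o(1))}$ for $k=1,2$. For each $x\in U_L$, fix a collection of substrings as in the lemma. The number of letters it leaves uncovered is $s=L-m\sum_wn_w$, which is at most $3L/m$ for large $L$.

Consider the following error pattern. Exactly the uncovered letters are replaced, each by $\tA$. The cuts separate $x$ into exactly the chosen substrings and $s$ single letters. This takes at most $4L/m$ cuts, so the pattern has probability at least
$$\rho=(\eta/4)^{7L/m}(1-\eta)^{2L}.$$
The resulting multiset of pieces is the same for all $x\in U_L$. Given the pattern, the output therefore has a law $\omega$ that does not depend on $x$. Hence $p_k'\ge p_k(U_L)\,\rho\,\omega$ for $k=1,2$, and
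$$\limsup_{L\to\infty}-\frac{\log\theta}L\le\Cs-2\log(1-\eta)+\frac7m\log\frac4\eta .$$
By (\ref{eq:eta}), this is less than $R$ when $m$ is large.

Now let the species be $\psi$-mixing and allow only substitutions. Choose $g$ with $\psi(g)\le1/2$ for both. Let $\Delta_m=\max_{k=1,2}D(\mu^{(m)}\|p_k^{(m)})$, so that $\Delta_m/m\to\Cs$ by Theorem~\ref{thm:ldp}. Mark $t=\lfloor L/(m+g)\rfloor$ blocks of $m$ positions, with $g$ positions between consecutive blocks. By the law of large numbers, the tuples $(w_1,\dots,w_t)\in(\XC^m)^t$ with
$$\prod_ip_k(w_i)\ge2^{-t(\Delta_m+1)}\prod_i\mu(w_i),\qquad k=1,2,$$
have mass at least $1/2$ under $(\mu^{(m)})^{\otimes t}$ for large $L$. The string with $w_1,\dots,w_t$ in the marked blocks and $\tA$ elsewhere has $p_k'$-probability at least
$$(\eta/4)^{L-tm}(1-\eta)^L\,2^{-t}\prod_ip_k(w_i).$$
Summing over these tuples,
$$\limsup_{L\to\infty}-\frac{\log\theta}L\le\frac{\Delta_m+2+g\log(4/\eta)}{m+g}-\log(1-\eta),$$
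which is again less than $R$ when $m$ is large.

In both cases the best success probability tends to zero for each small fixed $\eta$. It therefore also does so if $\eta_N\to0$ slowly enough. This proves Theorem~\ref{thm:main}(b).

\subsection{The Factor Two}

We prove Theorem~\ref{thm:price}(c). In our example, species 1 is mostly $\tA$ and species 2 is mostly $\tT$. Every passage between these letters spells a word that identifies the species to anyone holding a secret dictionary. The oracle can be misled only by a contig that is atypical along its whole length. A rule without the dictionary can be misled by one that is atypical along about half of its length.

Let $0<a<b<1$. The \emph{skeleton} of species 1 is the two-sided stationary Markov chain on $(\tA,\tS,\tT)$ with transition matrix
$$\begin{pmatrix}1-a&a&0\\ b/2&1-b&b/2\\0&b&1-b\end{pmatrix}.$$
The skeleton of species 2 is the same with $\tA$ and $\tT$ exchanged. Both chains are reversible and give the same stationary mass $\nu$ to $\tS$. Put $\alpha=-\log(1-a)$ and $\beta=-\log(1-b)$.

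Identify $\{\tC,\tG\}$ with $\{0,1\}$. The \emph{key} $\kappa(w)$ of $w\in\{0,1\}^v$ consists of the length $v$ and the bits $w_i$ with $i$ even and $i<v$. A \emph{dictionary} $\lambda$ assigns a bit to every key. Let
$$h_\lambda(w)=w_1\oplus\dots\oplus w_v\oplus\lambda(\kappa(w)).$$
Species $p_k^\lambda$ is obtained from skeleton $k$ by filling each maximal run of $\tS$, independently, with a uniformly chosen word $w$ of the same length with $h_\lambda(w)=k-1$. Twisting a parity check by an arbitrary function is an idea from Vasil'ev's codes \cite{Vasilev}. Hidden random codebooks were used for classification lower bounds in \cite{WZ}.

\begin{lemma}\label{lem:dict}
For every $\lambda$, the species $p_1^\lambda$ and $p_2^\lambda$ are $\psi$-mixing, with an exponential rate that is uniform in $\lambda$, and $C(p_1^\lambda,p_2^\lambda)\ge\beta$. The probability $p_k^\lambda(x)$ depends on $\lambda$ only through its values at keys of $\{\tC,\tG\}$-substrings of $x$.
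\end{lemma}

Set $\bar L=\gamma/\beta$, so that $\bar L\ge\gamma/\Cm$ for every $\lambda$ and $R=\beta/\gamma$. Choose $b$ so small that $(1+3R)/2<1/\gamma$, and then $a$ so small that
\begin{equation}\label{eq:ab}
\alpha/2+\beta(1+3R)/2<R .
\end{equation}
In particular $3R<1$. Let $v$ be the least integer at least $3RL$ for which $u=(L-v)/2$ is an integer. By detailed balance, the skeleton $z=\tA^u\tS^v\tT^u$ has the same probability
$$\sigma=\nu(b/2)^2(1-a)^{u-1}(1-b)^{u+v-2}$$
under both species. By (\ref{eq:ab}), $N\sigma\to\infty$.

Draw the values of $\lambda$ as independent fair bits. Let $\GC$ be the event that some contig has skeleton $z$, and that the run $w$ in the first such contig $x_i$ has a key shared by no $\{\tC,\tG\}$-substring of any other contig. This event is determined by the data. Given $\lambda$, the labels, the skeletons and the other contigs, $\kappa(w)$ is uniform over at least $2^{v/2-1}$ values. Therefore
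$$\Pr(\GC^c)\le(1-\sigma)^N+NL\,2^{1-3RL/2}\to0 .$$

Fix data in $\GC$. Flip both the bit $\lambda(\kappa(w))$ and the label of $x_i$. This preserves the prior. By Lemma~\ref{lem:dict}, it preserves the likelihoods of the other contigs. It also preserves the likelihood of $x_i$, which under label $k$ is $\sigma2^{1-v}$ if $h_\lambda(w)=k-1$ and zero otherwise. But it always changes the true partition. So no partition has posterior probability above $1/2$.

The error probability of any rule, averaged over $\lambda$, is thus at least $1/2-o(1)$. If the rule resolved the community for every $\lambda$, this average would tend to zero by dominated convergence. This proves Theorem~\ref{thm:price}(c).

\subsection{General Ergodic Species}

We prove Theorem~\ref{thm:price}(d). Here the genomes contain islands so long that no contig sees their ends. Put $t_0=0$ and $\omega_1=1/4$, and for $j\ge1$ define
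\begin{gather*}
N_j=\lceil j/\omega_j\rceil,\qquad t_j=t_{j-1}+jN_jL(N_j),\\
\omega_{j+1}=\omega_j2^{-jt_j}.
\end{gather*}
Then $\sum_{i>j}\omega_i\le2^{-jt_j}$, and $\omega_0=1-\sum_{j\ge1}\omega_j\ge1/2$.

Let $\lambda=(\lambda_1,\lambda_2,\dots)$ be a sequence over $\{\tC,\tG\}$. The stage-$j$ word of species 1 is $\tA$ followed by an \emph{island} of $t_j$ copies of $\lambda_j$; the stage-$0$ word is $\tA$. Species 1 is the stationary concatenation of independent such words, where stage $j$ has probability proportional to $\omega_j/(t_j+1)$. A given position then lies in a stage-$j$ word with probability $\omega_j$, uniformly placed within it. The process is a function of an irreducible positive recurrent Markov chain, so it is ergodic. Species 2 is obtained by replacing $\tA$ with $\tT$ and exchanging $\tC$ and $\tG$.

The only words of length $n$ possible under both species are $\tC^n$ and $\tG^n$. Let $t_{j-1}<n\le t_j$. For each of these two words, one of the species can produce it only in a stage above $j$. So the sum in (\ref{eq:C}) is at most $2\cdot2^{-jn}$, and $\Cm=\infty$ for every $\lambda$.

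Draw $\lambda$ uniformly and take $N=N_j$, $L=L(N_j)$. A contig is determined by $\lambda$, its label, and the stages and positions of the words it meets. These three are independent. The contig contains an endpoint of a stage-$j$ island with probability at most $2L/t_j\le2/(jN)$. It lies inside such an island with probability between $\omega_j/2$ and $\omega_j$. Let $\GC$ be the event that some but not all contigs lie inside stage-$j$ islands, and that the rest meet no such island. Then $\Pr(\GC)\to1$ as $j\to\infty$.

Flip $\lambda_j$ and the labels of all contigs inside stage-$j$ islands. This is a measure-preserving involution that maps $\GC$ to itself. On $\GC$ it leaves the data unchanged and changes the true partition. So the average error probability of any rule is at least $\Pr(\GC)/2$, and dominated convergence proves Theorem~\ref{thm:price}(d).

\section{Discussion}\label{sec:disc}

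Theorem~\ref{thm:main} justifies binning by word frequencies without appeal to a Markov model. For regular species, no other feature of the sequence can lower the threshold once a vanishing rate of errors must be tolerated. The word length that is needed depends on the community, and the rule finds it from the data.

The oracle's extra advantage on error-free $\psi$-mixing genomes is fragile. Theorem~\ref{thm:main}(b) shows that small substitution noise removes it. By Lemma~\ref{lem:approx}(ii) and Theorem~\ref{thm:price}(a), learning is free again at every fixed positive substitution rate.

The achievability proofs work for any finite alphabet. Each position may therefore carry a quantized read depth, provided the joint process is stationary and ergodic. This is one way to include the abundance information discussed in \cite{GS}. Theorem~\ref{thm:select} also allows subexponential error rates, which may suit genomes with strong long-range dependence.

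Our results are asymptotic, and we report no experiments. With high probability Algorithm~\ref{alg:select} stops after a bounded number of candidates, so our rules take time $N\,\mathrm{poly}(L)$. The constant depends on the community and may be enormous. Convergence cannot be uniform over communities: the periodic genomes with periods $\tA^n\tC$ and $\tA^n\tG$ have $C^*=\infty$, yet they share most of their contigs while $L\ll n$. We have not treated equality at the thresholds, an unknown $M$, or the converse of Theorem~\ref{thm:main} for irregular species.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:key}}

Suppose that $(f,K)$ is correct. By stationarity, $f(X_1^n)$ and $f(X_2^{n'+1})$ both equal the label except with probability at most $K(e_n+e_{n'})$. This gives (\ref{eq:agree}). Also $\bar p\{f(X_1^n)=k\}\ge\pi_k-P_n(f)$, which gives (\ref{eq:use}).

Conversely, assume the inequalities. Write $f_n=f(X_1^n)$ and let $\Theta$ be the shift. Comparing both $f_n$ and $f_{n'}$ with $f_n\circ\Theta$ in (\ref{eq:agree}) gives
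$$\bar p\{f_n\ne f_{n'}\}\le K(3e_n+e_{n'}).$$
So $f_n$ converges in $\bar p$-probability to some $F$ with values in $\{0,\dots,M\}$. Since $\bar p$ is stationary, $f_n\circ\Theta$ converges to $F\circ\Theta$. Letting $n'\to\infty$ in (\ref{eq:agree}),
\begin{equation}\label{eq:limit}
\bar p\{f_n=F\circ\Theta\ne0\}\ge1-Ke_n .
\end{equation}
Letting $n\to\infty$ shows that $F=F\circ\Theta\ne0$ almost surely under $\bar p$, and hence under each $p_k$.

By ergodicity, $F$ is $p_k$-almost surely a constant $c_k\in\{1,\dots,M\}$. By (\ref{eq:use}), $F$ takes each of these $M$ values with probability at least $1/K$. So $k\mapsto c_k$ is onto, hence a permutation, and every $\pi_k\ge1/K$. Renumber the species so that $c_k=k$. Then $P_n(f)=\bar p\{f_n\ne F\}\le Ke_n$ by (\ref{eq:limit}). \qed

\subsection{Proof of Lemma~\ref{lem:pool}}

The contig $x_i$ has $L$ cyclic windows of length $j$. At most $j(2\eta_NL+1)$ of them contain a changed letter, cross a cut, or wrap around the end. The others reappear as distinct windows of $y_i$. Applying this to $D$ and to its complement,
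$$|\hat p_{y_i}(D)-\hat p_{x_i}(D)|\le j(2\eta_N+1/L).$$
Windows of $x_i$ that do not wrap around have law $\bar p^{(j)}$, so the mean of $\hat p_{x_i}(D)$ is within $j/L$ of $\bar p(D)$. The variables $\hat p_{x_i}(D)$ are i.i.d.\ in $[0,1]$. By Hoeffding's inequality, their average is within $N^{-1/3}$ of its mean except with probability at most $2\exp(-2N^{1/3})$. The three deviations sum to at most $j\tau_N$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

If $I_p(\mu)>E$, then the $\liminf$ in (\ref{eq:I}) exceeds $E$ for some open ball around $\mu$. Every point of that ball also has $I_p>E$, so $I_p$ is lower semicontinuous. A closed set $\Gamma\subseteq\{I_p>E\}$ is compact and is covered by finitely many such balls. Hence
\begin{equation}\label{eq:closed}
p\{\hat p_{X_1^n}\in\Gamma\}=O(2^{-En}).
\end{equation}

The sets $B_k=\{I_{p_k}\le E\}$ are compact. They are nonempty, since otherwise (\ref{eq:closed}) would hold for $\Gamma=\PC$. They are pairwise disjoint because $E<\Cs$, so they are at positive distance from each other. Since
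$$d(\mu,\mu')\le\|\mu^{(J)}-\mu'^{(J)}\|_1+2^{1-J},$$
there are $J$ and a rational $r>0$ such that the projections $B_k^{(J)}=\{\mu^{(J)}:\mu\in B_k\}$ are more than $4r$ apart.

Let $Q_k$ be a finite rational set within Hausdorff distance $r/2$ of $B_k^{(J)}$. These sets are more than $3r$ apart, so they define a composition classifier $f$. If $f(x)\ne k$, then $\hat p_x^{(J)}$ is at distance at least $r/2$ from $B_k^{(J)}$. This places $\hat p_x$ in a fixed closed set disjoint from $B_k$, and (\ref{eq:closed}) applies. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}

(i) The logarithms of the next-letter probabilities are uniformly continuous. Choose $m$ so that they change by at most $\zeta/2$ when the past is altered before its last $m$ letters. Let $q$ be the order-$m$ chain obtained by fixing that remote past, with its first $m$ letters uniform. For $i>m$, the $p$-probability of the $i$th letter given the first $i-1$ is an average over remote pasts. It is therefore within a factor $2^{\zeta/2}$ of the corresponding $q$-probability. The first $m$ letters contribute a bounded factor, so (\ref{eq:approx}) holds for large $n$.

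(ii) Let $\xi>0$ be the smallest transition probability. Choose $g$ with $\psi(g)\le1/2$ for the input. Summing over input words shows that the output $p$ satisfies the same bound. Let $q$ be the law that alternates blocks drawn from $p^{(m)}$ with spacers of $g$ uniform letters, all independent. This is a finite-state hidden Markov law.

A word $x\in\XC^n$ meets $t\le n/m+1$ blocks. The $p$-probability of its letters in the blocks is within a factor $2^t$ of their $q$-probability. Given those letters, its spacer letters have probability in $[\xi^{gt},1]$ under $p$ and in $[4^{-gt},1]$ under $q$. So $|\log(p(x)/q(x))|\le t(1+g\log(4/\xi))$, which gives (\ref{eq:approx}) when $m$ is large. \qed

\subsection{Proof of Lemma~\ref{lem:overlap}}

A labeled contig can be generated as follows. With probability $2\theta$ it is \emph{ambiguous}: its string is drawn from $\min\{\pi_1p_1',\pi_2p_2'\}/\theta$, and its label is independent and uniform on $\{1,2\}$. Otherwise the pair is drawn from the normalized remainder of the joint law.

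Reveal all strings, the set of ambiguous contigs, and all other labels. If $H$ contigs are ambiguous, their $2^H$ labelings are equally likely, and at most two of these give any particular partition. Since $H$ is binomial with parameters $N$ and $2\theta$, the success probability is at most $2\,\mathbb E[2^{-H}]=2(1-\theta)^N$. \qed

\subsection{Proof of Lemma~\ref{lem:parse}}

Divide $x$ into chunks of length $B=m\lfloor\sqrt L\rfloor$ and discard the remainder. In each chunk, choose an independent uniform offset in $\{0,\dots,m-1\}$, and take $B/m-1$ consecutive blocks of length $m$ starting at that offset. All these blocks are disjoint.

All but $O(\sqrt L)$ positions of $x$ start a block with probability $1/m$. So the number of blocks equal to $w$ has mean at least $\frac Lm\hat p_x(w)-O(\sqrt L)$. Its variance is at most $(L/B)(B/m)^2=O(L^{3/2})$. Both bounds are uniform in $x$. By Chebyshev's inequality and a union bound over $w$, for large $L$ some choice of offsets gives at least $\frac Lm(\hat p_x(w)-\epsilon)$ copies of every $w$. For $x\in U_L$ this means at least $n_w$ copies, and we discard the excess. \qed

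\subsection{Proof of Lemma~\ref{lem:dict}}

Call a position of a run \emph{free} if its bit is not in the key. Flipping a free bit flips $h_\lambda$. Hence the bits on any subset of a run that omits a free position are independent and uniform. The first and last positions are free, and so is at least one of any two adjacent positions.

Let $Z$ be the skeleton and let $W$ be a finite interval. Given $Z$, the runs contained in $W$ are filled subject to their constraints. Every other run has an endpoint outside $W$, so its letters in $W$ are uniform. Thus
$$\phi_x=\Pr(X_W=x\mid Z)$$
depends on $Z$ only through $W$ and its two neighboring positions. It depends on $\lambda$ only through keys of $\{\tC,\tG\}$-substrings of $x$. This proves the last claim.

Let $W'$ be a later interval, with $g\ge3$ positions between $W$ and $W'$, and define $\phi'_y$ likewise. A run contained in neither interval has an endpoint outside $W\cup W'$ or contains the whole gap. In both cases it has a free position outside $W\cup W'$. So $X_W$ and $X_{W'}$ are independent given $Z$, and $p_k^\lambda(x*^gy)=\mathbb E[\phi_x\phi'_y]$. The parts of $Z$ on which $\phi_x$ and $\phi'_y$ depend are $g-1$ steps apart. If $Z$ has transition matrix $\Pi$ and stationary law $\nu_k$, the Markov property gives
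$$\psi(g)\le\max_{s,s'}\left|\frac{\Pi^{g-1}(s,s')}{\nu_k(s')}-1\right|.$$
This bound does not involve $\lambda$, and it decays exponentially because $\Pi$ is irreducible and aperiodic. In particular, both species are ergodic.

To bound $C$, classify $x\in\XC^n$ as follows. If $x$ contains a nonempty $\{\tC,\tG\}$-word $w$ with $\tA$ or $\tT$ immediately on each side, output $1+h_\lambda(w)$. This is always correct. Otherwise the skeleton of $x$ has the form $\tS^i\tA^j\tS^l$ or $\tS^i\tT^j\tS^l$. Output 1 if $\tA$ occurs and 2 if it does not.

An error under species 1 requires the form $\tS^i\tT^j\tS^l$, and an error under species 2 requires $\tS^i\tA^j\tS^l$. In each case there are at most $(n+1)^2$ such skeletons, and each contains at least $n-3$ transitions of probability $1-b$. The sum in (\ref{eq:C}) is at most the sum of the two error probabilities, hence at most $2(n+1)^2(1-b)^{n-3}$. Therefore $C(p_1^\lambda,p_2^\lambda)\ge\beta$. \qed

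\end{document}
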